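# The Implicit Bias of Mini-Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, stochastic gradient descent (SGD) with the logistic loss converges in direction to the maximum-margin classifier, whatever the batch size. With *batch normalization*, convergence to a specific classifier was known only for full-batch gradient descent, and only for data on which all margins can be made equal. We determine the limit for every batch size $b\ge2$ and every separable data set. Among the classifiers whose margins are all at least $1$, batch-normalized SGD minimizes *the sum of the $b-1$ largest squared margins*. In particular, the batch size changes the classifier that is learned. For every constant step size, this holds almost surely on the runs that fit the data. We also give initializations from which a run fits the data with high probability. When equal margins are feasible and the normalizer has no stabilizing constant, the distance to the limit after $t$ steps is $\exp(-\Theta(\log^3t))$ for every batch size. This rate is tight, and it improves the bound $\exp(-\Omega(\log^2t))$ known for full batches.

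## 1 Introduction

When many classifiers fit a training set, the optimization algorithm decides which one is returned. This preference is called its *implicit bias*. The basic example is logistic regression on separable data, where gradient descent and SGD both converge in direction to the hard-margin support vector machine [15, 13]. Many models, however, are trained with batch normalization [6], which rescales each output by a statistic of the current batch. Cao, Zou, Li and Gu [5] showed that this changes the answer even for a linear model. If some classifier gives every example the same margin, then full-batch gradient descent converges to that classifier.

Their theorem leaves two questions open. The first concerns mini-batches, which are how batch normalization is used in practice. Here a mini-batch gradient is not an unbiased estimate of the full-batch gradient. The output on an example depends on the other examples in its batch, so each batch size has its own objective. As we will see, this objective can have bad local minima even on separable data.

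The second question concerns data on which equal margins are infeasible. This is the typical case once there are more examples than dimensions. The batches then disagree about which classifier is best, and the limit must be a compromise among them.

We answer both questions for a linear classifier followed by a normalization layer with a trainable scale. The step size is constant, and batches may be drawn independently or by random reshuffling.

**Our Techniques and Results.** Let $z_i=y_ix_i$ be the signed examples. We show that the implicit bias at batch size $b$ is described by the convex program

$$
\min_w\ T_b(w):=\max_{|I|=b-1}\ \sum_{i\in I}(w\cdot z_i)^2
\qquad\text{subject to}\qquad w\cdot z_i\ge1\ \text{ for all } i. \tag{$P_b$}
$$

For $b=2$, it minimizes the ratio of the largest margin to the smallest. For full batches, it is the support vector machine on whitened data. Whenever equal margins are feasible, they solve $(P_b)$ for every $b$.

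Our proofs read each gradient step as a Perceptron update on *surrogate points*. Differentiating through the normalizer shifts each example in a direction that depends on the batch and on the current weights. A correctly classified example with a suboptimal normalized margin still correlates positively with the optimal classifier after this shift. The other correctly classified examples may point the wrong way, but the loss gives them exponentially small weight. A potential function keeps the iterates in the region where this reasoning applies and shows that the total sampling noise is finite.

We prove the following.

- Almost surely, a run that fits the data approaches the solution set of $(P_b)$. We also give rates for the margin and the loss (Theorem 1).
- In the model of [5], the rate of convergence to equal margins is $\exp(-\Theta(\log^3t))$, for every batch size (Theorem 2).
- With small steps, SGD fits any separable data set from a suitable cold start. It does so from almost every start if batches are full, or if equal margins are feasible and the normalizer is stabilized (Theorem 3).

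**Related Work.** The closest work is that of Cao et al. [5]. They treat small steps, full batches and data admitting equal margins. They also study a convolutional model, which we do not. The pairing identity in Lemma 8 is theirs in the full-batch, unstabilized case.

Kohler et al. [7] and Cai et al. [4] study how normalization affects optimization, for Gaussian inputs and for least squares. Arora et al. [2] exploit the fact that a scale-invariant loss has its gradient orthogonal to the weights, which we also use. Lian and Liu [10] point out that the objective depends on how batches are formed. Wu et al. [16] analyze this distortion for shuffled SGD with normalized inputs. They prove convergence for regression and give conditions for divergence in classification. Li et al. [9] study mini-batch steepest descent without normalization layers.

For homogeneous networks, Lyu and Li [12] show that a smoothed margin increases once the data are fitted. Our potential is a variant of theirs, and Theorem 1 is conditional on fitting in a similar way. Kunin et al. [8] extend that theory to quasi-homogeneous models, including models with normalization. They obtain first-order optimality conditions for gradient flow, assuming that the normalized parameters converge. We treat discrete stochastic steps, assume no convergence, and obtain global optimality with rates.

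Tracking inner products with the current and target classifiers goes back to Novikoff [14]. Ahmadi et al. [1] apply this argument to surrogate points that have been moved onto the hyperplane orthogonal to the current weights. Lemma 2 uses the same device, with a shift that depends on the batch.

**Organization of the Paper.** Section 2 gives the model and two examples. Section 3 identifies the limit, and Section 4 finds the exact rate when equal margins are feasible. Section 5 shows when a run fits the data. Section 6 adds mean subtraction, and Section 7 lists open problems.

## 2 Model and Preliminaries

Section 2.1 defines the training procedure. Section 2.2 relates its normalized margin to $(P_b)$, and Section 2.3 shows how mini-batches differ from full batches.

### 2.1 Model

The training set consists of $n$ examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. We put $z_i=y_ix_i$ and call $w\cdot z_i$ the *margin* of example $i$. A vector $w$ *separates* the data if all its margins are positive, and we assume that such a vector exists. We also assume that the $z_i$ span $\mathbb R^d$. This loses nothing, since a component of $w$ orthogonal to the data never changes and does not affect training.

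A *batch* is a set $B\subseteq[n]$ of size $b$, where $2\le b\le n$. We write $\langle\cdot\rangle_B$ for an average over $i\in B$, and $\langle\cdot\rangle$ for an average over all $N=b\binom nb$ pairs $(B,i)$ with $i\in B$. Given a stabilizing constant $\varepsilon\ge0$, define

$$
|w|_B=\sqrt{\langle(w\cdot z)^2\rangle_B},\qquad S_B=\sqrt{|w|_B^2+\varepsilon},\qquad u_{B,i}=\frac{w\cdot z_i}{S_B}.
$$

We omit indices when they are clear. Note that $\langle u^2\rangle_B=1-\varepsilon/S_B^2\le1$.

The parameters are $\theta=(w,\gamma)$, where $\gamma\in\mathbb R$ is the scale. With $\ell(x)=\ln(1+e^{-x})$, the batch loss and the expected loss are

$$
L_B(\theta)=\langle\ell(\gamma u)\rangle_B,\qquad L(\theta)=\langle\ell(\gamma u)\rangle .
$$

SGD with step size $\eta>0$ performs the updates

$$
\theta_{t+1}=\theta_t-\eta\nabla L_{B_t}(\theta_t).
$$

Steps are grouped into *epochs* of $K$ batches. The epochs are independent and identically distributed, and each batch is marginally uniform. This covers independent sampling ($K=1$) and random reshuffling ($K=\lfloor n/b\rfloor$). If $\varepsilon=0$, we take $w_0\ne0$ and skip any step with $S_B=0$. The model of [5] is the case $b=n$, $\varepsilon=0$.

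Let $R(w)=\sqrt{\|w\|^2+\varepsilon}$, where $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (fitting).** A run *fits the data* if $\liminf_{t}\ \min_i\,(w_t\cdot z_i)/R(w_t)>0$.

The map $(w,\gamma)\mapsto(-w,-\gamma)$ preserves both the predictions and the dynamics. We identify a run with its mirror image under this map.

### 2.2 The Normalized Margin

For a separating vector $w$, define

$$
M(w)=\min_{B,\ i\in B}\frac{w\cdot z_i}{|w|_B},\qquad m(w)=\min_{B,\ i\in B}u_{B,i}.
$$

Then $m(w)\le M(w)\le1$, and $m=M$ if $\varepsilon=0$. The *worst batch* of $w$ consists of an example of smallest margin and the $b-1$ other examples of largest margin. Ties are broken by a fixed rule.

**Lemma 1.** Both minima are attained on the worst batch. The solution set $W_b$ of $(P_b)$ is nonempty and compact, and the maximizers of $M$ are the positive multiples of its elements. If $M(w_t)$ tends to its maximum, then the distance from $w_t/\min_i(w_t\cdot z_i)$ to $W_b$ tends to zero.

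*Proof.* We have

$$
\frac{b}{u_{B,i}^2}=1+\frac{b\varepsilon+\sum_{j\in B\setminus\{i\}}(w\cdot z_j)^2}{(w\cdot z_i)^2}.
$$

This is largest for the smallest margin in the worst batch. If $w$ is scaled to have smallest margin $1$, it follows that $M(w)^2=b/(1+T_b(w))$. Every solution of $(P_b)$ has smallest margin $1$. The remaining claims hold because $T_b$ is continuous and, as the $z_i$ span $\mathbb R^d$, has compact sublevel sets. ∎

Throughout, $M^*$ is the maximum of $M$, and $w^*$ is a unit vector attaining it.

### 2.3 How Mini-Batches Differ from Full Batches

The first example shows that the solution of $(P_b)$ depends on $b$.

**Example 1.** Let $z_1=(1,0)$, $z_2=(n,-1)$ and $z_3=\dots=z_n=(0,1)$. For $3\le b\le n$, every feasible $w=(s,s')$ satisfies

$$
T_b(w)\ \ge\ (ns-s')^2+(b-2)s'^2\ \ge\ n^2s^2\,\frac{b-2}{b-1}\ \ge\ n^2\,\frac{b-2}{b-1}.
$$

Equality holds throughout exactly at $w=(1,\frac n{b-1})$. Each of these batch sizes therefore selects a different classifier. None selects the Euclidean maximum-margin direction $(1,1)$.

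The second example shows that separability does not rule out bad local minima.

**Example 2.** Let $b=2$ and $\varepsilon=0$. The signed examples are ten copies of $(1,0)$, one copy of $(-1,\delta)$ and one copy of $(0,1)$. For $\delta>0$ they are separated by $(1,2/\delta)$.

First set $\delta=0$ and $w=(\cos\phi,\sin\phi)$, with $0<\phi<\pi/2$. Then $NL=A(\gamma)+H(\phi,\gamma)$. Here $A(\gamma)=100\ell(\gamma)+10\ell(-\gamma)$ comes from the batches without $(0,1)$, and $H\ge0$ comes from the eleven batches containing it.

The function $A$ is minimized at $\ln10$ and tends to infinity with $|\gamma|$. Also $H(\pi/4,\ln10)=21\ln1.1+\ln11<5$. As $\phi$ tends to $0$ or $\pi/2$, one output in each of the eleven batches tends to zero. Thus $H\ge11\ln2-o(1)>7$, uniformly for bounded $\gamma$.

So there is a compact rectangle around $(\pi/4,\ln10)$ on whose boundary $L$ is strictly larger than at that point. This remains true for small $\delta>0$, and the margins have both signs throughout the rectangle. Hence $L$ has a local minimum that misclassifies an example.

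## 3 General Separable Data

This section identifies the limit of a run that fits the data.

**Overview.** We first express the update through surrogate points (Lemma 2). Next we find a region of low loss that SGD is unlikely to leave, and in which its accumulated noise converges (Lemmas 3 and 4). Inside this region, a suboptimal margin forces a large gradient (Lemma 5). The loss then falls too quickly, relative to the growth of $\gamma$, for the margin to remain suboptimal.

**Definition 2 (surrogate point).** For $i\in B$, the surrogate of $z_i$ and its weight are

$$
\tilde z_{B,i}=z_i-u_{B,i}\langle uz\rangle_B,\qquad p_{B,i}=\frac1{1+e^{\gamma u_{B,i}}}.
$$

**Observation 1 (Perceptron form).** Since $\nabla S_B=\langle uz\rangle_B$, we have $\nabla u_{B,i}=\tilde z_{B,i}/S_B$. One step of SGD is therefore

$$
\Delta w=\frac{\eta\gamma}{S_B}\langle p\tilde z\rangle_B,\qquad \Delta\gamma=\eta\langle pu\rangle_B. \tag{1}
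$$

**Lemma 2.** Every surrogate satisfies $\tilde z_{B,i}\cdot w=\varepsilon u_{B,i}/S_B$. If $u_{B,i}\ge0$, then also

$$
\tilde z_{B,i}\cdot w^*\ge|w^*|_B\,(M^*-u_{B,i}).
$$

*Proof.* The first inner product equals $S_Bu_{B,i}(1-\langle u^2\rangle_B)$. For the second, $z_i\cdot w^*\ge M^*|w^*|_B$ by definition, and $\langle u\,(z\cdot w^*)\rangle_B\le|w^*|_B$ by Cauchy–Schwarz. ∎

Combining the first claim with (1) gives

$$
\Delta(R^2)=\frac{2\varepsilon\gamma}{S_B^2}\,\Delta\gamma+\|\Delta w\|^2. \tag{2}
$$

Put $R_{\min}=\sqrt\varepsilon$ if $\varepsilon>0$, and $R_{\min}=\|w_0\|$ otherwise. In both cases $R\ge R_{\min}$ at all times.

Fix $\mu\in(0,1]$. Until Theorem 1, the positive constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ may depend on the data, $b$, $K$, $\varepsilon$, $\mu$ and $R_{\min}$. They do not depend on $\eta$ or on the current iterate.

**Observation 2 (comparable normalizers).** We always have $S_B\le CR$. If $m(w)\ge\mu$, then also $S_B\ge cR$ for every batch. Indeed, the largest margin is at least $c\|w\|$, so the worst batch has normalizer at least $cR$. The smallest margin is at least $\mu$ times that normalizer, and every $S_B$ is at least the smallest margin.

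Define

$$
f=\ln\frac1L,\qquad V=f-\ln N-\mu\gamma.
$$

Call an iterate *safe* if $\gamma\ge0$, $V\ge2$ and $\eta\sqrt L\le c_0$. Here $c_0$ is a sufficiently small constant.

**Lemma 3.** Suppose an epoch starts at a safe point $\theta$. With all quantities evaluated at $\theta$, the following hold.

1. We have $m\ge\mu$, $\gamma\ge1$, $L\asymp e^{-\gamma m}$ and $\langle pu\rangle\ge\mu L$.
2. During the epoch, every output $\gamma u$ stays within $1/2$ of its initial value and every $u$ stays at least $\mu/2$. Each step has length at most $C\eta L^{3/4}$.
3. The changes over the whole epoch satisfy
$$
\Delta f=\eta K\frac{\|\nabla L\|^2}{L}+\xi+O(\eta^2L^{3/2}),\qquad
\Delta\gamma=\eta K\langle pu\rangle+\zeta+O(\eta^2L^{3/2}).
$$
The variables $\xi,\zeta$ have conditional mean zero, and $|\xi|,|\zeta|,|\Delta f|\le C\eta L^{3/4}$.

*Proof.* Let $x=\gamma u$ be any output. Then $\ell(x)\le NL\le e^{-2-\mu\gamma}<\ln2$, so $x>0$. For positive $x$,

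$$
\tfrac12e^{-x}\le p\le\ell(x)\le e^{-x}. \tag{3}
$$

Hence $x\ge\mu\gamma+1$ and $L\asymp e^{-\gamma m}$. This gives $m\ge\mu$, and $\gamma\ge1$ because $m\le1$. Since $\mu\gamma e^{-x}\le xe^{-x}\le1$, we also get $u\ge\mu(1+e^{-x})$. Therefore $pu\ge\mu e^{-x}\ge\mu\ell(x)$, which proves the first part.

Safety implies $\gamma\le\mu^{-1}\ln(1/L)$, and so

$$
\gamma^2L\le CL^{3/4}. \tag{4}
$$

Consider the ball of radius $c/\gamma$ around $\theta$. By Observation 2, if $c$ is small then every normalizer is of order $R\ge R_{\min}$ on this ball. The first two derivatives of each $u$ are therefore $O(1)$ there. After decreasing $c$, each output varies by at most $1/2$ on the ball, and each $u$ is at least $\mu/2$.

Because $|\ell'|\le\ell$ and $\ell''\le\ell$, the loss on the ball is within a constant factor of $L$, and

$$
\|\nabla L_B\|\le C\gamma L,\quad \|\nabla^2L_B\|\le C\gamma^2L,\quad \|\nabla f\|\le C\gamma,\quad \|\nabla^2f\|\le C\gamma^2 .
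$$

Steps inside the ball have length at most $C\eta\gamma L$. By (4), $K$ such steps cannot leave it if $c_0$ is small. This proves the second part.

Let $F$ be the average of $\nabla L_B(\theta)$ over the batches of the epoch. Its conditional mean is $\nabla L$. The derivative bounds give

$$
\Delta\theta=-\eta KF+O(\eta^2\gamma^3L^2),\qquad
\Delta f=\eta K\,\frac{\nabla L\cdot F}{L}+O(\eta^2\gamma^4L^2).
$$

Write $F=\nabla L+(F-\nabla L)$, and let $\xi$ and $\zeta$ be the contributions of $F-\nabla L$. The third part follows from $\|F\|\le C\gamma L$ and (4). ∎

**Lemma 4.** Suppose an epoch starts at a point with $\gamma\ge0$, $V\ge4$ and loss $L_0$. With probability at least $1-C\eta\sqrt{L_0}$, this epoch and all later ones start at safe points. Almost surely on that event, the series $\sum_kL_k^{3/2}$, $\sum_k\xi_k$ and $\sum_k\zeta_k$ over these epochs converge.

*Proof.* We may assume $\eta\sqrt{L_0}\le c_0$. Let $\tau$ be the first epoch that starts at an unsafe point. Before $\tau$, we have $\|\nabla L\|\ge\langle pu\rangle\ge\mu L$. Using $e^{-x/2}\le1-x/2+x^2$ for $|x|\le1$, Lemma 3 gives

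$$
\mathbb E\big[\Delta\sqrt L\mid\text{past}\big]\le-\tfrac12\eta\mu^2L^{3/2}+C\eta^2L^2\le-\tfrac14\eta\mu^2L^{3/2},
$$

provided $c_0$ is small. Thus $\sqrt{L_{k\wedge\tau}}$ is a nonnegative supermartingale, and

$$
\mathbb E\sum_{k<\tau}\eta^2L_k^{3/2}\le C\eta\sqrt{L_0}. \tag{5}
$$

The scale increases before $\tau$, so safety can fail in only two ways. The first is $\eta\sqrt L>c_0$. By the maximal inequality, this has probability at most $\eta\sqrt{L_0}/c_0$.

The second is $V<2$. Since $\|\nabla L\|^2/L\ge\mu\langle pu\rangle$, each epoch before $\tau$ has

$$
\Delta V\ge\xi-\mu\zeta-C\eta^2L^{3/2}.
$$

For $V$ to fall by $2$, either the stopped martingale $\sum(\xi_k-\mu\zeta_k)$ must reach $-1$, or the last terms must add up to at least $1$ in absolute value. By (5), both events have probability at most $C\eta\sqrt{L_0}$. Here we use Doob's inequality for the first and Markov's inequality for the second.

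Finally, (5) shows that $\sum_{k<\tau}L_k^{3/2}$ is almost surely finite. It also shows that the stopped martingales $\sum\xi_k$ and $\sum\zeta_k$ have bounded second moments, so they converge. ∎

**Lemma 5.** At a safe point,

$$
\|\nabla L\|\ge\frac LR\,\big(c\,\gamma(M^*-m)-C\big).
$$

*Proof.* By Lemma 2,

$$
\|\nabla L\|\ge-\nabla_wL\cdot w^*\ge\Big\langle\frac{|w^*|_B}{S_B}\;p\;\gamma(M^*-u)\Big\rangle .
$$

Observation 2 gives $|w^*|_B/S_B\asymp1/R$. Pairs with $u\le M^*$ contribute nonnegative terms. A pair with $u=m$ has $p\asymp L$ by (3), so it contributes at least $c\gamma(M^*-m)L/R$. A pair with $u>M^*$ has

$$
p\,\gamma(u-M^*)\le e^{-\gamma M^*}\cdot\gamma(u-M^*)e^{-\gamma(u-M^*)}\le e^{-\gamma m}\le CL.
$$

Together, these pairs subtract at most $CL/R$. ∎

In statements about $t\to\infty$, the implied constants may also depend on $\eta$ and on the run.

**Theorem 1.** Fix any separable data set, any $2\le b\le n$, any $\varepsilon\ge0$, any step size $\eta>0$ and any initialization. Almost surely, if the run fits the data, then

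$$
\operatorname{dist}\Big(\frac{w_t}{\min_i w_t\cdot z_i},\ W_b\Big)\longrightarrow0 .
$$

Moreover, let $r_t=1$ if $\varepsilon=0$ and $r_t=\sqrt{\ln t}$ if $\varepsilon>0$. Then $R(w_t)=O(r_t)$ and

$$
M^*-M(w_t)=O\Big(\frac{r_t}{\ln t}\Big),\qquad M^*\gamma_t=\ln t+O(r_t),\qquad \ln\frac1{L(\theta_t)}=\ln t+O(r_t).
$$

*Proof.* We first show that a fitting run eventually stays safe. Such a run has $\liminf m(w_t)>2\mu$ for some rational $\mu>0$. By (1), its scale eventually increases at every step. The increments are bounded below while $\gamma$ is bounded, so $\gamma_t\to\infty$.

For a large integer $j$, consider the first epoch that starts with $m\ge2\mu$ and $\gamma\ge j$. There $L\le e^{-2\mu j}$ and $V\ge\mu j-\ln N\ge4$. By Lemma 4, the probability that this epoch exists and safety fails from then on at some epoch is at most $C\eta e^{-\mu j}$. Let $j\to\infty$ and take a union over $\mu$. We may thus assume that all sufficiently late epochs start at safe points, and that the series in Lemma 4 converge. Below we consider only these epochs.

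Next we bound $R$. By (1) and (2), both $\gamma$ and $R$ are nondecreasing, and Lemma 3 gives $\sum_t\|\Delta w_t\|^2<\infty$. If $\varepsilon=0$, then (2) shows that $R$ is bounded. If $\varepsilon>0$, the first term of (2) is always $O(\gamma L)=O(1)$, and it is $O(\Delta\gamma)$ whenever $R^2\ge\gamma$. Summing from the last step with $R^2<\gamma$, or from the start if there is none, gives $R^2=O(\gamma)$.

Now consider the gap $G=M^*\gamma-f$. By Lemma 3,

$$
G=\gamma(M^*-m)+O(1).
$$

Its change over an epoch is

$$
\eta K\Big(M^*\langle pu\rangle-\frac{\|\nabla L\|^2}{L}\Big) \tag{6}
$$

plus a term of a convergent series. We have $M^*\langle pu\rangle\le\sqrt b\,L$. By Lemma 5 and $R\ge R_{\min}$, there is a constant $C_1$ such that (6) is nonpositive whenever $G>C_1R$.

A single epoch changes $G$ by $O(1)$, and the sums of a convergent series over intervals are uniformly bounded. Summing from the last epoch with $G\le C_1R$, or from the start, gives $G=O(R)$. Hence

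$$
0\le M^*-M\le M^*-m=O(R/\gamma). \tag{7}
$$

It remains to relate $\gamma$ to time. By (7),

$$
ce^{-M^*\gamma}\le L\le e^{-M^*\gamma+CR}.
$$

Each epoch raises $\gamma$ by $O(L)$, so it raises $e^{M^*\gamma}$ by $O(e^{CR})$. At epoch $k$, this gives $M^*\gamma\le\ln k+O(R)$.

For the reverse bound, let $I_k$ indicate that epoch $k$ opens with the worst batch of its starting point. The $I_k$ are independent Bernoulli variables of mean $1/\binom nb$. When $I_k=1$, the scale rises by at least $cL$, so $e^{M^*\gamma}$ rises by at least a constant. The strong law of large numbers gives $M^*\gamma\ge\ln k-O(1)$.

Since $R=O(\sqrt\gamma)$, we obtain $\gamma\asymp\ln k$. The stated estimates follow at the start of each epoch, and Lemma 3 extends them to all steps. Lemma 1 gives convergence to $W_b$. ∎

If $(P_b)$ has a unique solution, then $w_t$ converges to it in direction. This is always so for $b=n$, where the program is equivalent to minimizing the strictly convex function $\sum_i(w\cdot z_i)^2$ under the same constraints.

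## 4 Data Admitting Equal Margins

In this section $\varepsilon=0$, and there is a vector $w^\circ$ with $w^\circ\cdot z_i=1$ for all $i$. Such a vector exists whenever the examples are linearly independent. Then $W_b=\{w^\circ\}$ and $M^*=1$. Write

$$
w=\alpha w^\circ+e,\qquad e\perp w^\circ,\qquad v_B=\langle(u-1)^2\rangle_B .
$$

**Overview.** All batches now agree on the optimum, so the sampling noise vanishes together with $e$. We compute the contraction of $e$ in a single step. It contains two factors of $\gamma\approx\ln t$. One is explicit in (1), and the other comes from the variation of the weights $p$ within the batch.

**Lemma 6.** Almost surely on a run that fits the data, for all large $t$,

$$
\|e_t\|^2-\|e_{t+1}\|^2\ \asymp\ \frac{\ln^2t}{t}\;v_{B_t}.
$$

*Proof.* By Theorem 1, $\gamma=\ln t+O(1)$, $\alpha\asymp1$, $S_B\asymp1$ and $1-m=O(1/\gamma)$. Since $\langle u\rangle_B\le1$, the last estimate gives $|u-1|=O(1/\gamma)$ for every pair.

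Fix $B=B_t$ and let $\bar p=1/(1+\exp\gamma)$. By the mean value theorem, $p_i=\bar p-\kappa_i(u_i-1)$ with $\kappa_i\asymp\gamma/t$. Equivalently,

$$
p_i=\bar p\,u_i-\lambda_i(u_i-1),\qquad\text{where }\lambda_i=\bar p+\kappa_i\asymp\gamma/t.
$$

Because $\langle u^2\rangle_B=1$, we have $\langle u\tilde z\rangle_B=0$. The update (1) becomes

$$
\Delta w=-\frac{\eta\gamma}{S_B}\langle\lambda(u-1)\tilde z\rangle_B .
$$

The surrogates are bounded, so $\|\Delta w\|^2=O(\gamma^4v_B/t^2)$.

Also $\langle u\rangle_B=1-v_B/2$, which gives $\tilde z_i\cdot w^\circ=-(u_i-1)+v_Bu_i/2$. Therefore

$$
\Delta w\cdot w^\circ=\frac{\eta\gamma}{S_B}\Big(\langle\lambda(u-1)^2\rangle_B-\frac{v_B}2\langle\lambda(u-1)u\rangle_B\Big)\asymp\frac{\gamma^2}{t}\,v_B ,
$$

since the second term in parentheses is $O(1/\gamma)$ times the first.

Lemma 2 gives $\Delta w\cdot w=0$, so $\Delta w\cdot e=-\alpha\,\Delta w\cdot w^\circ$. The change $\Delta e$ is the projection of $\Delta w$ orthogonal to $w^\circ$. Hence

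$$
\|e\|^2-\|e+\Delta e\|^2=2\alpha\,\Delta w\cdot w^\circ-\|\Delta e\|^2 .
$$

The last term is negligible because $\gamma^2/t\to0$. ∎

**Theorem 2.** Suppose $\varepsilon=0$ and equal margins are feasible. Fix any $2\le b\le n$ and any $\eta>0$. Almost surely on a run that fits the data, either $w_t$ is an exact multiple of $w^\circ$ from some time on, or

$$
\Big\|\frac{w_t}{\|w_t\|}-\frac{w^\circ}{\|w^\circ\|}\Big\|=\exp\big(-\Theta(\ln^3t)\big).
$$

*Proof.* The left side is of order $\|e_t\|$. If $e_t=0$ at a late step, the formula for $\Delta w$ in Lemma 6 shows that $w$ never changes again. Assume this does not happen.

Each $u$ equals $1$ at $\alpha w^\circ$ and is Lipschitz nearby. Thus $v_B\le C\|e\|^2$ for every batch.

In the other direction, $\max_ie\cdot z_i-\min_ie\cdot z_i$ is a norm on the orthogonal complement of $w^\circ$. Indeed, a vector whose margins are all equal is a multiple of $w^\circ$. The worst batch contains both extreme margins, so it has $v_B\ge c\|e\|^2$.

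By Lemma 6, each late step lowers $\ln\|e\|^2$ by an amount between $0$ and $C\ln^2t/t$. The total decrease up to time $t$ is therefore $O(\ln^3t)$.

With $I_k$ as in the proof of Theorem 1, epoch $k$ lowers $\ln\|e\|^2$ by at least $cI_k\ln^2k/k$. These coefficients are square summable, so $\sum_k(I_k-\mathbb EI_k)\ln^2k/k$ converges almost surely. The total decrease is therefore also $\Omega(\ln^3t)$. ∎

## 5 Reaching a Separator

We now give conditions under which a run fits the data. Example 2 shows that descent on $L$ can get stuck without them.

**Overview.** For small steps, it suffices to study the gradient flow $\dot\theta=-\nabla L(\theta)$ over a finite time interval (Lemma 7). We analyze this flow globally in two settings.

- **Full batches:** $b=n$ and $\varepsilon\ge0$.
- **Equal margins:** $w^\circ$ exists, $b$ is arbitrary, and $\varepsilon>0$.

Along the flow,

$$
\int_0^t\|\nabla L\|^2\le L(\theta_0),\qquad\text{and hence}\qquad\|\theta(t)-\theta_0\|^2\le tL(\theta_0). \tag{8}
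$$

If $b=n$ and $\varepsilon=0$, the flow preserves $\|w\|\neq0$. So in both settings it exists for all time and stays where $L$ is analytic. Constants in this section may depend on the trajectory.

**Lemma 7.** Suppose the flow from $\theta_0$ reaches a point with $L<e^{-5}/N$, and all normalizers are positive on the way. Then the probability that SGD from $\theta_0$ fits the data tends to $1$ as $\eta\to0$.

*Proof.* By symmetry, assume that $\gamma>0$ at this point. With $\mu=\min\{1,1/\gamma\}$, we have $V>4$ on a neighborhood of it.

On a compact neighborhood of the trajectory, an epoch is an Euler step of size $\eta K$, plus a mean-zero term of size $O(\eta)$, plus an error $O(\eta^2)$. Over $O(1/\eta)$ epochs, Doob's inequality bounds the partial sums of the mean-zero terms by $O(\sqrt\eta)$ in probability. By Grönwall's inequality, some epoch starts in the neighborhood where $V>4$, with probability tending to $1$.

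Lemma 4 then keeps all later epochs safe with probability $1-O(\eta)$. Such a run fits the data, by Lemma 3 and Observation 2. ∎

When equal margins are feasible, every batch makes progress toward $w^\circ$, even if it contains misclassified examples. Put

$$
a_B=\langle p\,\tilde z\cdot w^\circ\rangle_B=\langle p\rangle_B-\langle pu\rangle_B\langle u\rangle_B,
$$

so that

$$
-\nabla_wL\cdot w^\circ=\gamma\,\mathbb E_B[a_B/S_B]. \tag{9}
$$

Call a batch *mixed* if it contains both a positive margin and a nonpositive one.

**Lemma 8.** Let $\gamma\ge0$. Every batch has $a_B\ge(\varepsilon/S_B^2)\langle p\rangle_B$. A mixed batch also has $a_B\ge1/(20b^2(1+\gamma))$.

*Proof.* Expanding the averages, as in [5], gives

$$
a_B=(1-\langle u^2\rangle_B)\langle p\rangle_B+\frac1{b^2}\sum_{\{i,j\}\subseteq B}(u_i-u_j)(p_ju_i-p_iu_j).
$$

The function $u\mapsto u/p=u(1+e^{\gamma u})$ has derivative $1+e^{\gamma u}(1+\gamma u)\ge1-e^{-2}>0$. Every summand is therefore nonnegative, which proves the first claim.

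Let $B$ be mixed, so that some weight is at least $1/2$. If $\langle u^2\rangle_B\le1/2$, the first term is at least $1/(4b)$. Otherwise some $|u_i|$ is at least $1/2$. The batch then contains two values $s\ge0\ge-s'$ with $s+s'\ge1/2$, and their summand is at least

$$
\frac12\Big(\frac s2+\frac{s'}{1+e^{\gamma s}}\Big).
$$

If $s\ge1/(4(1+\gamma))$, this is at least $1/(16(1+\gamma))$. If not, then $s'\ge1/4$ and $\gamma s\le1/4$, and it is at least $1/20$. ∎

**Lemma 9.** In either setting, if the flow ever has $L<\ln2$, then $L\to0$.

*Proof.* Restart the flow at such a point. Since $|L-\ln2|\le|\gamma|$, the scale stays bounded away from zero, and we may take it to be positive.

Suppose $L$ does not tend to zero. Since $p=1-e^{-\ell(\gamma u)}$, it follows that $\langle p\rangle\ge c$ at all times. We show that

$$
\|\nabla L\|\ge c/(1+R). \tag{10}
$$

By (8), $R^2=O(1+t)$. So (10) makes $\int\|\nabla L\|^2$ diverge, contradicting (8).

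For full batches, Definition 2 gives

$$
\langle p\,(z\cdot w^*)\rangle=-\frac{S_B}{\gamma}\nabla_wL\cdot w^*-\langle u\,(z\cdot w^*)\rangle\,\partial_\gamma L .
$$

The left side is at least $c\langle p\rangle$, and the right side is at most $C(1+R)\|\nabla L\|$. This proves (10).

For equal margins, first suppose that all current margins are positive. Then $\langle p\rangle_B\le a_B+\langle pu\rangle_B$. Averaging and using (9) gives $\langle p\rangle\le C(1+R)\|\nabla L\|$.

Otherwise a mixed batch exists, because $L<\ln2$ forces some margin to be positive. Lemma 8 and (9) give $\|\nabla L\|\ge c\gamma/((1+\gamma)R)$. Again (10) holds. ∎

The next proof uses two published facts.

- A trajectory of an analytic gradient flow that stays in a compact subset of its domain converges to a critical point [11].
- For a smooth gradient flow defined for all positive times, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [3].

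**Lemma 10.** In either setting, the flow from almost every $\theta_0$ reaches $L<\ln2$.

*Proof.* Consider a trajectory with $L\ge\ln2$ at all times. The loss is convex in $\gamma$ and equals $\ln2$ at $\gamma=0$. Hence $\gamma\,\partial_\gamma L\ge0$, and $|\gamma|$ is nonincreasing. By symmetry, assume $\gamma\ge0$ throughout.

We claim that $w$ is bounded. By Lemma 2,

$$
\frac{d}{dt}R^2=2\gamma\,\mathbb E_B\Big[\frac{\varepsilon}{S_B^2}\langle pu\rangle_B\Big]. \tag{11}
$$

For full batches this is nonpositive.

For equal margins, let $h=w\cdot w^\circ$. By (9) and Lemma 8, $\dot h\ge0$. If (11) is positive, then $\gamma>0$ and some margin is positive. Not all margins are positive, since $L\ge\ln2$. So a mixed batch exists, and $\dot h\ge c\gamma/R$ because $\gamma$ is bounded.

A batch with $S_B^2\ge R$ then contributes at most $C\gamma/R\le C\dot h$ to (11). By Lemma 8, a batch with $S_B^2<R$ contributes at most $C\gamma a_B\le C\sqrt R\,\dot h$. Since $R\ge\sqrt\varepsilon$, we get $\frac d{dt}R^{3/2}\le C\dot h$ at all times. As $|h|\le CR$, integration gives $R^{3/2}\le C(1+R)$. This proves the claim.

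The trajectory therefore converges to a critical point with $L\ge\ln2$. We check that $\gamma=0$ there. If $w\ne0$, this follows from strict convexity in $\gamma$. If $w=0$, then $\varepsilon>0$ and $\nabla_wL=-\gamma\langle z\rangle/(2\sqrt\varepsilon)$, while $\langle z\rangle\ne0$ by separability.

At $\gamma=0$, the $w$-block of the Hessian vanishes and the mixed block is $-\frac12\nabla_w\langle u\rangle$. So the Hessian has a negative eigenvalue provided $\nabla_w\langle u\rangle\ne0$. For full batches, criticality gives $\langle u\rangle=0$, and hence $\nabla_w\langle u\rangle=\langle z\rangle/S_B\ne0$. For equal margins,

$$
\nabla_w\langle u\rangle\cdot w^\circ=\mathbb E_B\big[(1-\langle u\rangle_B^2)/S_B\big]>0,
$$

because $\varepsilon>0$. The initial point thus lies in a null set. ∎

**Theorem 3.** Let the data be separable. In each of the following cases, the probability that SGD fits the data tends to $1$ as $\eta\to0$.

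1. The batch size is arbitrary, $\varepsilon>0$, $w_0=0$, and $\gamma_0$ exceeds a threshold depending only on the data, $b$ and $\varepsilon$.
2. Batches are full, $\varepsilon\ge0$, and $\theta_0$ lies outside a null set.
3. The batch size is arbitrary, equal margins are feasible, $\varepsilon>0$, and $\theta_0$ lies outside a null set.

In addition, if $w_0$ separates the data, then for every $b$, $\varepsilon\ge0$ and $\eta>0$, the probability of fitting tends to $1$ as $\gamma_0\to\infty$.

*Proof.* Cases 2 and 3 follow from Lemmas 10, 9 and 7.

For case 1, substitute $q=\gamma_0w/\sqrt\varepsilon$ and $\rho=\gamma/\gamma_0$, and measure time by $s=\gamma_0^2t/\varepsilon$. The outputs and the flow become

$$
\gamma u_{B,i}=\frac{\rho\;q\cdot z_i}{\sqrt{1+|q|_B^2/\gamma_0^2}},\qquad \frac{dq}{ds}=-\nabla_qL,\qquad \frac{d\rho}{ds}=-\frac{\varepsilon}{\gamma_0^4}\,\partial_\rho L,
$$

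starting from $(q,\rho)=(0,1)$. This system depends smoothly on $1/\gamma_0$. At $1/\gamma_0=0$ it is the gradient flow of the ordinary logistic loss. That loss is convex with infimum zero, so it falls below $e^{-5}/N$ in finite time. By continuous dependence on parameters, the same holds for all large $\gamma_0$, and Lemma 7 applies.

For the last statement, apply Lemma 4 at time zero with $\mu=m(w_0)/2$. As $\gamma_0\to\infty$, we have $V\to\infty$ and $L\to0$. ∎

## 6 Subtracting the Batch Mean

So far we have followed [5] in normalizing by the second moment. Standard batch normalization first subtracts the batch mean $\bar x_B$. This amounts to replacing $z_i$, inside batch $B$, by

$$
z_{B,i}=y_i(x_i-\bar x_B).
$$

A batch containing only one label can then never be classified correctly. We therefore let $b\ge4$ be even and make each batch marginally uniform among the sets with $b/2$ examples of each label. We work in the span of the differences $x_i-x_j$. Margins, $u$, $m$, $M$ and fitting are defined through the vectors $z_{B,i}$, and $N$ counts the pairs in balanced batches.

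**Corollary 1.** Almost surely, a run that fits the data satisfies the estimates of Theorem 1, and $w_t/\|w_t\|$ approaches the set of maximizers of $M$. Suppose also that $\varepsilon=0$ and that some affine function takes the value $y_i$ at every $x_i$. Then Theorem 2 holds with $w^\circ$ equal to its linear part.

*Proof.* Observation 1 and Lemma 2 concern a single batch and are unchanged.

For Observation 2, suppose $m(w)\ge\mu$. Choose a batch containing the highest and lowest score $w\cdot x_i$ of each class. Its normalizer is at least $cR$. The lowest positive score therefore exceeds the highest negative score by at least $2\mu cR$. Every balanced batch has standard deviation at least half this gap, as required.

The same bound with $\varepsilon=0$ shows that the unit vectors with $M\ge\mu$ form a compact set on which $M$ is continuous. So $M$ attains its maximum, and unit vectors with $M\to M^*$ approach the maximizers. This replaces Lemma 1. The rest of Section 3 applies, with any batch attaining $m$ as the worst batch.

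For the last claim, balance gives $w^\circ\cdot z_{B,i}=1$ for all pairs. Any two examples with the same label share a batch. So if the margins of a vector are constant within each batch, its scores are constant on each class, and it is a multiple of $w^\circ$.

This has two consequences. The direction of $w^\circ$ is the only maximizer of $M$, and for each small $e\perp w^\circ$ some batch has $v_B\ge c\|e\|^2$. Section 4 applies with $I_k$ indicating that batch. ∎

## 7 Conclusions and Open Problems

For linear classification on separable data, batch-normalized SGD minimizes the sum of the $b-1$ largest squared margins subject to all margins being at least $1$. The batch size thus acts as a regularization parameter. Equal margins are selected whenever they are feasible, and without a stabilizing constant they are approached at the rate $\exp(-\Theta(\log^3t))$.

Several questions remain. First, when $(P_b)$ has more than one solution, we prove convergence to the solution set only. Does the direction always converge, and which solution is chosen?

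Second, for $\varepsilon=0$ and $b<n$, our guarantee of fitting needs a separating initial vector. The obstacle is that the normalizer of one batch can nearly vanish and cause a very large step. Does SGD still fit the data from almost every start when equal margins are feasible?

Third, we do not know whether the margin rate for $\varepsilon>0$ is tight. It would also be useful to treat a trainable shift, unbalanced batches under mean subtraction, and more than two classes.

## References

[1] S. Ahmadi, H. Beyhaghi, A. Blum, and K. Naggita. The strategic Perceptron. *EC*, 2021.

[2] S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

[3] B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 11(1), 2022.

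[4] Y. Cai, Q. Li, and Z. Shen. A quantitative analysis of the effect of batch normalization on gradient descent. *ICML*, 2019.

[5] Y. Cao, D. Zou, Y. Li, and Q. Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. *COLT*, 2023. arXiv:2306.11680.

[6] S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

[7] J. Kohler, H. Daneshmand, A. Lucchi, T. Hofmann, M. Zhou, and K. Neymeyr. Exponential convergence rates for batch normalization: The power of length-direction decoupling in non-convex optimization. *AISTATS*, 2019.

[8] D. Kunin, A. Yamamura, C. Ma, and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*, 2023.

[9] J. Li, X. Tang, and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

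[10] X. Lian and J. Liu. Revisit batch normalization: New understanding and refinement via composition optimization. *AISTATS*, 2019.

[11] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[12] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[13] M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[15] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19(70), 2018.

[16] D. X. Wu, C. Yun, and S. Sra. On the training instability of shuffling SGD with batch normalization. *ICML*, 2023.
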